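# MONOTONE APPROXIMATION OF INTERFACE ENERGIES ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface energy of a partition can be approximated by nonlocal functionals built on a Neumann problem with a small length $\varepsilon$. We ask whether this approximation is monotone. We prove that the approximate energy is a nonincreasing function of $\varepsilon$ on every bounded convex domain, in every dimension, for all surface tensions satisfying the triangle inequality. The proof rests on a Jensen inequality for the heat semigroup which involves three times whose square roots are the sides of a triangle. Monotonicity fails on every nonconvex simple polygon. Its analogue for the heat kernel approximation fails, for some admissible surface tensions, on cubes of dimension at least 7.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain divided into $N$ phases $\Omega_1,\dots,\Omega_N$ of finite perimeter. Writing $u_i=\chi_{\Omega_i}$ and $\partial_M$ for the essential boundary, the interface energy of this partition is

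$$\mathcal I(u)=\frac12\sum_{i<j}\alpha_{ij}\,\mathcal H^{d-1}(\partial_M\Omega_i\cap\partial_M\Omega_j\cap\Omega).$$

The surface tensions $(\alpha_{ij})$ belong to the set $S_N^+$ of symmetric matrices with nonnegative entries and zero diagonal. We are mostly concerned with the subset

$$T_N=\{(\alpha_{ij})\in S_N^+:\ \alpha_{ij}\le\alpha_{ik}+\alpha_{kj}\ \ \forall i,j,k\}.$$

Building on [3, 4], Amstutz, Gourion and Zabiba [2] approximate $\mathcal I$ by

$$\mathcal I_\varepsilon(u)=\frac1\varepsilon\sum_{i<j}\alpha_{ij}\langle L_\varepsilon u_i,u_j\rangle,\qquad L_\varepsilon=(I-\varepsilon^2\Delta)^{-1},\tag{1.1}$$

where $\Delta$ is the Neumann Laplacian and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Omega)$. This functional is defined on

$$\tilde{\mathcal E}_N=\Big\{u\in L^\infty(\Omega,[0,1])^N:\ \sum_i u_i=1\Big\}.$$

Their algorithm minimizes it for a decreasing sequence of values of $\varepsilon$, so one would like to compare the energies at different scales. When $\Omega$ is a product of intervals and $(\alpha_{ij})\in T_N$, Lemma 5.10 of [2] and its proof give

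$$\mathcal I_{n\varepsilon}\le\mathcal I_\varepsilon\quad(n=1,2,\dots),\qquad \Big(\frac{\varepsilon_0}{\varepsilon_0+\varepsilon}\Big)^3\mathcal I_{\varepsilon_0}\le\mathcal I_\varepsilon\quad(\varepsilon\le\varepsilon_0).\tag{1.2}$$

We ask whether the prefactor, and the product structure of $\Omega$, are really needed. Our main result (Theorem 4.2) is that, for every bounded convex domain and all $(\alpha_{ij})\in T_N$,

$$\mathcal I_{\varepsilon_0}(u)\le\mathcal I_\varepsilon(u)\qquad\forall u\in\tilde{\mathcal E}_N,\quad 0<\varepsilon\le\varepsilon_0.\tag{1.3}$$

The estimates (1.2) are adapted from the approximate monotonicity of the heat kernel energies, due to Esedoglu and Otto [8]. Their argument applies the triangle inequality to translates of the partition, and is therefore tied to periodic or reflected configurations. A similar argument with rotations is used in Gauss space [10, 11]. For two phases, the heat content is known to be bounded by a sharp multiple of the perimeter [13], also under a lower curvature bound [7]. This compares one scale with the limit, but not two scales with each other.

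Two difficulties have to be overcome. The first is that a convex domain has no translations. We replace them by the inequality

$$\int_\Omega\Phi(P_{a^2}f+P_{b^2}g)\,dx\le\iint_{\Omega\times\Omega}\Phi(f(x)+g(y))\,p_{c^2}(x,y)\,dx\,dy,\tag{1.4}$$

where $P_t$ is the Neumann heat semigroup, $p_t$ is its kernel, $f,g$ are vector valued and $\Phi$ is convex. Jensen's inequality gives (1.4) for $c^2=a^2+b^2$. We prove it on convex domains whenever $|a-b|\le c\le a+b$. The method is a two-point semigroup interpolation in the spirit of Mossel and Neeman [16] and Ledoux [14], with the difference that the time of the kernel moves together with the two others. Square roots of times also occur in the space-time Wasserstein estimates of [5, 12]. We are not aware of an earlier occurrence of (1.4) for the Neumann semigroup.

The second difficulty is that (1.4) only yields a subadditivity property of the heat kernel energies. These energies are in general not monotone (Proposition 6.3), so (1.3) cannot be obtained by averaging a parabolic counterpart. It comes from an exact identity satisfied by the weight which links the semigroup to its resolvent.

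Section 2 collects the known results that we use. Inequality (1.4) is proved in section 3 and the monotonicity in section 4. Section 5 draws consequences for minimal partition problems. In section 6 we examine the roles of the surface tensions, the domain and the kernel. The one-dimensional identity is proved in the appendix.

## 2. Preliminary: elliptic and parabolic approximations

We endow $\tilde{\mathcal E}_N$ with the topology of $L^1(\Omega)^N$, for which each $\mathcal I_\varepsilon$ is continuous. We set $\mathcal I(u)=+\infty$ if $u\in\tilde{\mathcal E}_N$ is not a partition into sets of finite perimeter. The following facts are only needed in sections 5 and 6.

**Proposition 2.1.** *Let $d\in\{2,3\}$ and $(\alpha_{ij})\in S_N^+$.*

1. *If $u$ is a partition into sets of finite perimeter, then $\mathcal I_\varepsilon(u)\to\mathcal I(u)$ as $\varepsilon\to0$.*
2. *If $\alpha_{ij}>0$ for all $i\neq j$, this convergence holds for all $u\in\tilde{\mathcal E}_N$. Moreover, if $\varepsilon_n\to0$ and $\mathcal I_{\varepsilon_n}(u^n)$ is bounded, then $(u^n)$ has a convergent subsequence.*
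3. *$\mathcal I$ is lower semicontinuous on partitions into sets of finite perimeter if and only if $(\alpha_{ij})\in T_N$.*

Item 1 is Theorem 3.3 of [2]. Item 2 follows from Theorem 2.6 of [2] together with Theorem 4.3 and its proof. Item 3 is due to [1], see Theorem 4.1 of [2].

The semigroup $P_t=e^{t\Delta}$ has a symmetric kernel $p_t\ge0$ with $\int_\Omega p_t(x,y)\,dy=1$. For $u\in\tilde{\mathcal E}_N$ and $r>0$ we define the bounded continuous function

$$\psi_u(r)=\sum_{i<j}\alpha_{ij}\langle P_{r^2}u_i,u_j\rangle=\frac12\iint\sum_{i,j}\alpha_{ij}u_i(x)u_j(y)\,p_{r^2}(x,y)\,dx\,dy.$$

Up to a constant factor, $\psi_u(r)/r$ is the Neumann version of the parabolic energy of [8]. From $L_\varepsilon=\int_0^\infty e^{-t}P_{\varepsilon^2t}\,dt$ we get

$$\mathcal I_\varepsilon(u)=\frac2\varepsilon\int_0^\infty re^{-r^2}\psi_u(\varepsilon r)\,dr.\tag{2.1}$$

Convexity will enter through a classical property of reflected Brownian motion.

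**Proposition 2.2.** *Let $\Omega$ be convex and $t>0$. There exists a jointly measurable random map $X_t:\overline\Omega\to\overline\Omega$, whose realizations are 1-Lipschitz, such that $P_t\varphi(x)=\mathbb E\,\varphi(X_t(x))$ a.e. for every bounded Borel function $\varphi$.*

Here $X_t(x)$ is the solution of the Skorokhod problem with normal reflection driven by $x+\sqrt2W$, where the Brownian motion $W$ is the same for all $x$. Existence, uniqueness and the bound $|X_t(x)-X_t(x')|\le|x-x'|$ are proved in [17, section 2]. The diffusion associated with the Neumann semigroup of a bounded Lipschitz domain solves this Skorokhod problem, see [6] and [9, Example 5.2.2].

**Lemma 2.3.** *Let $\Omega$ be convex and $t>0$. For every bounded Borel function $w$ on $\overline\Omega\times\overline\Omega$,*

$$\mathbb E\int_\Omega w(x,X_t(x))\,dx=\iint w\,p_t\,dx\,dy.\tag{2.2}$$

*If $\varphi$ is Lipschitz then so is $P_t\varphi$, and*

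$$\nabla P_t\varphi(x)=\mathbb E\big[DX_t(x)^{\mathsf T}\nabla\varphi(X_t(x))\big]\quad\text{a.e.},\tag{2.3}$$

*where $DX_t(x)$ has operator norm at most 1.*

*Proof.* Identity (2.2) holds for products $w_1(x)w_2(y)$, hence in general by a monotone class argument. The Lipschitz bound is immediate from Proposition 2.2.

By (2.2), $X_t(x)$ avoids any given Lebesgue negligible set, almost surely for a.e. $x$. By Rademacher's theorem, almost surely for a.e. $x$, the map $X_t$ is differentiable at $x$ and $\varphi$ is differentiable at $X_t(x)\in\Omega$. The chain rule then gives the weak gradient of the Lipschitz function $\varphi\circ X_t$. Taking expectations yields (2.3). □

## 3. A Jensen inequality with three diffusion times

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $a,b,c>0$ satisfy $|a-b|\le c\le a+b$. Then (1.4) holds for all $f,g\in L^\infty(\Omega,\mathbb R^N)$ and every convex function $\Phi:\mathbb R^N\to\mathbb R$.*

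*Proof.* We proceed in three steps.

*Step 1.* Let $|f|,|g|\le M$ and let $K$ be the closed ball of $\mathbb R^N$ with center 0 and radius $2M$. Since $\Phi$ is Lipschitz on $K$, both sides of (1.4) are continuous for the $L^1$ convergence of functions $f,g$ bounded by $M$. We may thus assume that $f$ and $g$ are Lipschitz.

Both sides are also continuous for the uniform convergence of $\Phi$ on $K$. We mollify $\Phi$, add a small multiple of $|\xi|^2$, and approximate the result in $C^2(K)$ by a polynomial. In this way we may assume that $\Phi$ is a polynomial with $D^2\Phi\ge0$ on $K$.

There are then finitely many polynomials $A_\ell,B_\ell$ such that $\Phi(\xi+\eta)=\sum_\ell A_\ell(\xi)B_\ell(\eta)$. Differentiating twice gives

$$\partial_{ij}\Phi(\xi+\eta)=\sum_\ell\partial_{ij}A_\ell(\xi)B_\ell(\eta)=\sum_\ell A_\ell(\xi)\partial_{ij}B_\ell(\eta)=\sum_\ell\partial_iA_\ell(\xi)\partial_jB_\ell(\eta).\tag{3.1}$$

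*Step 2.* For $s\in[0,1]$ set $F=P_{a^2s}f$, $G=P_{b^2s}g$, $\tau=c^2(1-s)$ and

$$\Theta(s)=\sum_\ell\langle A_\ell(F),P_\tau B_\ell(G)\rangle.$$

This function is continuous on $[0,1]$. The left and right hand sides of (1.4) are $\Theta(1)$ and $\Theta(0)$, respectively. It suffices to show that $\Theta'\le0$ on $(0,1)$.

On this interval $F$ and $G$ are uniformly bounded and differentiable in $s$ with values in $L^2$, and $P_\tau$ is differentiable in operator norm. Hence

$$\begin{aligned}\Theta'={}&a^2\sum_{\ell,i}\langle\Delta F_i,\ \partial_iA_\ell(F)\,P_\tau B_\ell(G)\rangle+b^2\sum_{\ell,i}\langle\Delta G_i,\ \partial_iB_\ell(G)\,P_\tau A_\ell(F)\rangle\\&-c^2\sum_\ell\langle A_\ell(F),\Delta P_\tau B_\ell(G)\rangle.\end{aligned}\tag{3.2}$$

Let $H(x,y)=D^2\Phi(F(x)+G(y))$, which is positive semidefinite, and define

$$\mathcal A=\iint\sum_{i,j}H_{ij}(x,y)\,\nabla F_i(x)\cdot\nabla F_j(x)\,p_\tau(x,y)\,dx\,dy,$$

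$$\mathcal B=\iint\sum_{i,j}H_{ij}(x,y)\,\nabla G_i(y)\cdot\nabla G_j(y)\,p_\tau(x,y)\,dx\,dy,$$

$$\mathcal C=\sum_\ell\big\langle\nabla[A_\ell(F)],\nabla P_\tau B_\ell(G)\big\rangle=\sum_\ell\big\langle\nabla P_\tau A_\ell(F),\nabla[B_\ell(G)]\big\rangle.$$

The two expressions of $\mathcal C$ agree because $\Delta P_\tau$ is self-adjoint.

In (3.2), each Laplacian is paired with a Lipschitz function, by Lemma 2.3. We can therefore use the weak formulation of the Neumann Laplacian. The first sum becomes

$$-\sum_{\ell,i,j}\int_\Omega\partial_{ij}A_\ell(F)\,\nabla F_i\cdot\nabla F_j\;P_\tau B_\ell(G)\,dx-\mathcal C,$$

which equals $-\mathcal A-\mathcal C$ by (3.1). Likewise the second sum equals $-\mathcal B-\mathcal C$, and the third one equals $-\mathcal C$. We obtain

$$\Theta'=-a^2\mathcal A-b^2\mathcal B+(c^2-a^2-b^2)\,\mathcal C.\tag{3.3}$$

*Step 3.* Write $X=X_\tau(x)$ and $T=DX_\tau(x)^{\mathsf T}$. From (2.3) and the last expression in (3.1),

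$$\mathcal C=\mathbb E\int_\Omega\sum_{i,j}H_{ij}(x,X)\,\nabla F_i(x)\cdot T\nabla G_j(X)\,dx.$$

Let $S$ be the symmetric square root of $H(x,X)$, and put

$$\mu_k=\sum_iS_{ki}\nabla F_i(x),\qquad\nu_k=\sum_jS_{kj}\nabla G_j(X).$$

Using (2.2) for the first two identities, we have

$$\mathcal A=\mathbb E\int_\Omega\sum_k|\mu_k|^2dx,\qquad\mathcal B=\mathbb E\int_\Omega\sum_k|\nu_k|^2dx,\qquad\mathcal C=\mathbb E\int_\Omega\sum_k\mu_k\cdot T\nu_k\,dx.$$

As $\|T\|\le1$, the Cauchy–Schwarz inequality gives $|\mathcal C|\le\sqrt{\mathcal A\mathcal B}$. The assumption on $a,b,c$ means that $|c^2-a^2-b^2|\le2ab$. Thus (3.3) yields

$$\Theta'\le-\big(a\sqrt{\mathcal A}-b\sqrt{\mathcal B}\big)^2\le0.\qquad\square$$

**Remark 3.2.** The triangle condition is necessary if (1.4) is to hold for $(\delta a,\delta b,\delta c)$ for all small $\delta$. Indeed, take $\Phi(\xi)=\xi^2$, $f=\sigma_1\varphi$ and $g=\sigma_2\varphi$, where $\varphi$ is a nonconstant eigenfunction. At order $\delta^2$ one finds $a^2\sigma_1^2+b^2\sigma_2^2+(a^2+b^2-c^2)\sigma_1\sigma_2\ge0$ for all real $\sigma_1,\sigma_2$.

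The next statement shows in which sense Theorem 3.1 replaces translations. On a flat torus, for $c=a+b$, the three random points would be $z-ah$, $z$ and $z+bh$, with $z$ uniform and $h$ Gaussian. We denote $\pi_t=|\Omega|^{-1}p_t\,dx\,dy$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1 there is a probability measure on $\overline\Omega^3$ under which $(x,z)$, $(y,z)$ and $(x,y)$ have laws $\pi_{a^2}$, $\pi_{b^2}$ and $\pi_{c^2}$, respectively.*

*Proof.* Let $w_1,w_2,w_3$ be continuous on $\overline\Omega^2$ and such that $w:=w_1(x,z)+w_2(y,z)-w_3(x,y)\ge0$. Divide $\Omega$ into finitely many Borel sets $Z_k$ and pick $z_k\in Z_k$. Theorem 3.1 with $\Phi(\xi)=-\min_k\xi_k$, $f_k=w_1(\cdot,z_k)$ and $g_k=w_2(\cdot,z_k)$ gives

$$\iint w_3\,p_{c^2}\le\int_\Omega\min_k(P_{a^2}f_k+P_{b^2}g_k)\,dz\le\sum_k\int_{Z_k}(P_{a^2}f_k+P_{b^2}g_k)\,dz.$$

Letting the diameters of the $Z_k$ tend to 0, we infer

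$$\Lambda(w):=\int w_1\,d\pi_{a^2}+\int w_2\,d\pi_{b^2}-\int w_3\,d\pi_{c^2}\ge0.$$

Hence $\Lambda$ is a well defined positive linear form on a subspace of $C(\overline\Omega^3)$ containing the constants, and $\Lambda(1)=1$. By the Hahn–Banach and Riesz theorems it is represented by a probability measure, which has the required marginals. □

## 4. Subadditivity and monotonicity

### 4.1. Subadditivity

**Proposition 4.1.** *Let $\Omega$ be bounded, open and convex, $(\alpha_{ij})\in T_N$ and $u\in\tilde{\mathcal E}_N$. Set $f_k=\sum_i\alpha_{ki}u_i$. For all $a,b>0$,*

$$\psi_u(a+b)\le\frac12\int_\Omega\min_k\,(P_{a^2}f_k+P_{b^2}f_k)\,dx\le\psi_u(a)+\psi_u(b).\tag{4.1}$$

*Proof.* For each $k$, the triangle inequality and $\sum_iu_i=1$ give

$$\sum_{i,j}\alpha_{ij}u_i(x)u_j(y)\le\sum_{i,j}(\alpha_{ik}+\alpha_{kj})u_i(x)u_j(y)=f_k(x)+f_k(y).$$

Consequently

$$2\psi_u(a+b)\le\iint\min_k\,(f_k(x)+f_k(y))\,p_{(a+b)^2}(x,y)\,dx\,dy.$$

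The first inequality of (4.1) now follows from Theorem 3.1 with $g=f$, $c=a+b$ and $\Phi(\xi)=-\min_k\xi_k$. For the second one we bound the minimum by the convex combination with weights $u_k(x)$, and use $\sum_k\langle u_k,P_{r^2}f_k\rangle=2\psi_u(r)$. □

### 4.2. Monotonicity

For $a,b>0$ we introduce the positive weight

$$m(a,b)=\frac{32}{\sqrt{3\pi}}\;ab(a+b)\,e^{-\frac43(a^2+ab+b^2)}.\tag{4.2}$$

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and convex. Let $(\alpha_{ij})\in T_N$ and $u\in\tilde{\mathcal E}_N$. Then for all $\varepsilon>0$*

$$\frac{d}{d\varepsilon}\mathcal I_\varepsilon(u)=-\frac1{\varepsilon^2}\int_0^\infty\!\!\int_0^\infty m(a,b)\big[\psi_u(\varepsilon a)+\psi_u(\varepsilon b)-\psi_u(\varepsilon a+\varepsilon b)\big]\,da\,db\le0.\tag{4.3}$$

*The function $\varepsilon\mapsto\mathcal I_\varepsilon(u)$ is strictly decreasing unless it vanishes identically.*

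*Proof.* A change of variable in (2.1) gives

$$\mathcal I_\varepsilon(u)=\frac2{\varepsilon^{3}}\int_0^\infty se^{-s^2/\varepsilon^2}\psi_u(s)\,ds.$$

Since $\psi_u$ is bounded, this expression is real analytic in $\varepsilon>0$ and can be differentiated under the integral sign. We find

$$\frac{d}{d\varepsilon}\mathcal I_\varepsilon(u)=-\frac2{\varepsilon^2}\int_0^\infty(3r-2r^3)e^{-r^2}\psi_u(\varepsilon r)\,dr.$$

Lemma 8.1 turns this into the identity in (4.3), and Proposition 4.1 provides the sign.

If the function is constant on an interval, it is constant everywhere by analyticity. It is then zero, because $\mathcal I_\varepsilon(u)\le\|\psi_u\|_\infty/\varepsilon$. □

## 5. Applications

Throughout this section $\Omega$ is bounded, open and convex, and $(\alpha_{ij})\in T_N$.

### 5.1. Lower bounds for minimal partition problems

Let $g_1,\dots,g_N\in L^1(\Omega)$. Let $\mathcal K$ be a closed subset of $\tilde{\mathcal E}_N$ containing a partition into sets of finite perimeter. It may for instance encode volume constraints. We set

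$$\mathcal J_\varepsilon(u)=\sum_i\int_\Omega g_iu_i\,dx+\mathcal I_\varepsilon(u),$$

and define $\mathcal J$ in the same way from $\mathcal I$.

**Corollary 5.1.** *Assume that $d\in\{2,3\}$ and $\alpha_{ij}>0$ for $i\neq j$. As $\varepsilon$ decreases to 0, $\mathcal I_\varepsilon(u)$ increases to $\mathcal I(u)$ for every $u\in\tilde{\mathcal E}_N$, and $\inf_{\mathcal K}\mathcal J_\varepsilon$ increases to $\min_{\mathcal K}\mathcal J$.*

*Proof.* The first claim follows from Theorem 4.2 and Proposition 2.1. It implies that $\inf_{\mathcal K}\mathcal J_\varepsilon$ increases to some limit $\lambda\le\inf_{\mathcal K}\mathcal J<\infty$.

Take $\varepsilon_n\to0$ and $u^n\in\mathcal K$ with $\mathcal J_{\varepsilon_n}(u^n)\to\lambda$. By Proposition 2.1 we may assume that $u^n\to u\in\mathcal K$. For fixed $\delta>0$,

$$\mathcal J_\delta(u)=\lim_n\mathcal J_\delta(u^n)\le\lim_n\mathcal J_{\varepsilon_n}(u^n)=\lambda.$$

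Letting $\delta\to0$ gives $\mathcal J(u)\le\lambda$. □

Thus the optimal value of each approximate problem is a lower bound for the exact one, with no error term.

### 5.2. The thresholding step

For conditionally negative semidefinite surface tensions, and in the absence of forcing terms and constraints, the algorithm of [2] assigns each point to a phase that minimizes $\zeta_k=\varepsilon^{-1}\sum_j\alpha_{kj}L_\varepsilon u_j$. The value of this linear subproblem lies between the energies at two consecutive dyadic scales.

**Corollary 5.2.** *For all $u\in\tilde{\mathcal E}_N$ and $\varepsilon>0$,*

$$\mathcal I_{2\varepsilon}(u)\le\frac12\int_\Omega\min_k\zeta_k\,dx\le\mathcal I_\varepsilon(u).$$

*Proof.* Take $a=b=\varepsilon r$ in the first inequality of (4.1) and integrate against $2re^{-r^2}dr$. By (2.1) and the concavity of the minimum,

$$2\varepsilon\,\mathcal I_{2\varepsilon}(u)\le\int_\Omega\min_kL_\varepsilon f_k\,dx=\varepsilon\int_\Omega\min_k\zeta_k\,dx.$$

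The upper bound follows from $\min_k\zeta_k\le\sum_ku_k\zeta_k$. □

### 5.3. Equipartition of energy

We also obtain an integrated, vector valued counterpart of Modica's gradient bound [15]. No stationarity of the partition is required.

**Corollary 5.3.** *Let $z_1,\dots,z_N\in\mathbb R^n$ be distinct points such that $(z_i-z_k)\cdot(z_j-z_k)\ge0$ for all $i,j,k$. If $U:\Omega\to\{z_1,\dots,z_N\}$ is measurable and $V=L_\varepsilon U$, then*

$$\varepsilon\int_\Omega|\nabla V|^2dx\le\frac1\varepsilon\int_\Omega|V-U|^2dx.$$

*Proof.* The assumption says that the tensions $\alpha_{ij}=|z_i-z_j|^2$ belong to $T_N$. For $u_i=\chi_{\{U=z_i\}}$, expanding the squares gives $\mathcal I_\varepsilon(u)=\varepsilon^{-1}\langle U-L_\varepsilon U,U\rangle$.

On an eigenspace of $-\Delta$ with eigenvalue $\lambda$, this quadratic form has multiplier $\varepsilon\lambda/(1+\varepsilon^2\lambda)$. Its derivative in $\varepsilon$ is $(\lambda-\varepsilon^2\lambda^2)/(1+\varepsilon^2\lambda)^2$. Hence

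$$\frac d{d\varepsilon}\mathcal I_\varepsilon(u)=\|\nabla V\|_{L^2}^2-\varepsilon^{-2}\|V-U\|_{L^2}^2,$$

and Theorem 4.2 applies. □

## 6. Sharpness issues

### 6.1. The surface tensions

**Proposition 6.1.** *Let $d\in\{2,3\}$ and $(\alpha_{ij})\in S_N^+$. If $\varepsilon\mapsto\mathcal I_\varepsilon(u)$ is nonincreasing for all $u\in\tilde{\mathcal E}_N$, then $(\alpha_{ij})\in T_N$.*

*Proof.* By item 1 of Proposition 2.1, on partitions into sets of finite perimeter $\mathcal I$ is the supremum of the continuous functionals $\mathcal I_\varepsilon$. It is therefore lower semicontinuous, and item 3 applies. □

### 6.2. The domain

**Proposition 6.2.** *Let $\Omega\subset\mathbb R^2$ be a simple polygon and $(\alpha_{ij})\in T_N\setminus\{0\}$. Then $\varepsilon\mapsto\mathcal I_\varepsilon(u)$ is nonincreasing for all $u\in\tilde{\mathcal E}_N$ if and only if $\Omega$ is convex.*

*Proof.* By Theorem 4.2 only nonconvex polygons need to be considered. We may assume that $\alpha_{12}=1$. We construct a partition $u=(\chi_E,1-\chi_E,0,\dots,0)$ into sets of finite perimeter such that $\mathcal I_\varepsilon(u)>\mathcal I(u)$ for small $\varepsilon$. Since $\mathcal I_\varepsilon(u)\to\mathcal I(u)$, this excludes monotonicity.

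*Step 1.* With $v=L_\varepsilon\chi_E$, the equation for $v$ gives

$$\mathcal I_\varepsilon(u)=\int_\Omega\Big(\varepsilon|\nabla v|^2+\frac1\varepsilon(v-\chi_E)^2\Big)dx.$$

Let $\sigma$ be a square integrable vector field with square integrable divergence and zero normal trace. The integrand is bounded from below by

$$2\sigma\cdot\nabla v-\frac{|\sigma|^2}\varepsilon+2(v-\chi_E)\operatorname{div}\sigma-\varepsilon(\operatorname{div}\sigma)^2.$$

An integration by parts yields

$$\mathcal I_\varepsilon(u)\ge D(\sigma):=-2\int_E\operatorname{div}\sigma\,dx-\int_\Omega\Big(\frac{|\sigma|^2}\varepsilon+\varepsilon(\operatorname{div}\sigma)^2\Big)dx.$$

*Step 2.* Place the origin at a reentrant vertex, so that locally $\Omega=\{|\arg x|<\beta\}$ with $\beta>\pi/2$. Choose a smooth simple arc $\gamma:[0,l]\to\overline\Omega$, parameterized by length, with the following properties. It lies in $\Omega$ except for its endpoints and is straight near both of them. It leaves the origin in the direction $e_1$, and ends orthogonally at an interior point of a side.

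This arc splits $\Omega$ into two components. Let $E$ be the one which coincides near the origin with the sector $\Sigma=\{0<\arg x<\beta\}$. Then $\mathcal I(u)=l/2$.

Let $\nu$ be the unit normal to the arc pointing into $E$. For small $\delta$, the map $(s,r)\mapsto\gamma(s)+r\nu(s)$ is a diffeomorphism from $(0,l)\times(-\delta,\delta)$ onto a tube contained in $\Omega$, with Jacobian $J=1-\kappa(s)r\geq 1/2$. Set

$$\phi(r)=\tfrac12\big(e^{-|r|/\varepsilon}-e^{-\delta/\varepsilon}\big),$$

and let $\sigma_0=\phi(r)\nu(s)$ in the tube and $\sigma_0=0$ elsewhere. The normal component of $\sigma_0$ vanishes on the boundary of the tube, so $\sigma_0$ is admissible. Inside the tube $\operatorname{div}\sigma_0=\phi'-\kappa\phi/J$. The terms which are odd in $r$ integrate to zero, and we obtain

$$D(\sigma_0)=2l\phi(0)-l\int_{-\delta}^\delta\Big(\frac{\phi^2}\varepsilon+\varepsilon\phi'^2\Big)dr-\varepsilon\iint\frac{\kappa^2\phi^2}J\,dr\,ds=\frac l2+O(\varepsilon^2).$$

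*Step 3.* As $\beta>\pi/2$, there exists $\xi\in C_c^\infty(\Sigma,\mathbb R^2)$ such that

$$\mu:=\int_0^\infty\xi_1(0,x_2)e^{-x_2}dx_2\ne0.$$

Near the origin the tube is the half-plane $\{x_1>0\}$. On the support of $\xi$, and up to an exponentially small term, $\sigma_0(\varepsilon x)$ thus equals $\hat\sigma=\frac12e^{-x_2}e_2$ for $x_1>0$ and vanishes for $x_1<0$. Since $\nabla\operatorname{div}\hat\sigma=\hat\sigma$,

$$\int_{\{x_1>0\}}(\hat\sigma\cdot\xi+\operatorname{div}\hat\sigma\operatorname{div}\xi)\,dx=\int_{\{x_1>0\}}\operatorname{div}(\xi\operatorname{div}\hat\sigma)\,dx=\frac\mu2.$$

Moreover $\int_E\operatorname{div}[\xi(x/\varepsilon)]\,dx=0$ for small $\varepsilon$. With $C=\int(|\xi|^2+(\operatorname{div}\xi)^2)\,dx$ we infer, for fixed $\eta\in\mathbb R$,

$$D\big(\sigma_0+\eta\,\xi(\cdot/\varepsilon)\big)=\frac l2-\varepsilon(\eta\mu+\eta^2C)+O(\varepsilon^2).$$

The choice $\eta=-\mu/(2C)$ gives $\mathcal I_\varepsilon(u)\ge\mathcal I(u)+\varepsilon\mu^2/(4C)+O(\varepsilon^2)$. □

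### 6.3. The parabolic approximation

Proposition 4.1 extends to convex domains the inequality $\psi_u(nr)/(nr)\le\psi_u(r)/r$ of [8], where $n$ is a positive integer. In contrast with the elliptic case, one cannot in general take real values of $n\geq1$.

**Proposition 6.3.** *Let $\Omega=(0,1)^d$ with $d\ge7$. There exist $N$, $(\alpha_{ij})\in T_N$, a partition $u$ into boxes and $0<r_1<r_2$ such that $\psi_u(r_1)/r_1<\psi_u(r_2)/r_2$.*

*Proof.* Using partitions that only depend on seven variables, we may assume that $d=7$. Let $R$ be the norm of a standard Gaussian vector of $\mathbb R^7$. Its density is $\frac1{15}\sqrt{2/\pi}\,\lambda^6e^{-\lambda^2/2}$. Set $q(\lambda)=\lambda(1+\mathbb P(R>\lambda))$. Integrations by parts and the bound $\int_\lambda^\infty e^{-s^2/2}ds\le\lambda^{-1}e^{-\lambda^2/2}$ give

$$q'(\lambda)\le1+\sqrt{\frac2\pi}\,e^{-\lambda^2/2}\Big(\frac1\lambda+\lambda+\frac{\lambda^3}3+\frac{\lambda^5}{15}-\frac{\lambda^7}{15}\Big).$$

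In particular $q'(\sqrt8)<1-104/(\sqrt\pi e^4)<0$, since $\sqrt\pi e^4<97$. We can therefore fix $\lambda_1>\lambda_2>0$ with $q(\lambda_1)<q(\lambda_2)$.

For $h>0$ let $r_k=h/(\sqrt2\lambda_k)$ and $\rho(x,y)=1+\chi_{\{|x-y|>h\}}$. By the method of images, $p_t$ dominates the heat kernel of $\mathbb R^7$. The $L^1(\Omega\times\Omega)$ distance between the two kernels thus tends to 0 with $t$. It follows that

$$\lim_{h\to0}\ \frac h{\sqrt2\,r_k}\iint\rho\,p_{r_k^2}\,dx\,dy=q(\lambda_k),\qquad k=1,2.$$

We fix $h$ so small that $r_1^{-1}\iint\rho\,p_{r_1^2}<r_2^{-1}\iint\rho\,p_{r_2^2}$.

Now divide $\Omega$ into $N=n^7$ equal cubes with centers $x_i$ and characteristic functions $u_i$. Set $\alpha_{ij}=\rho(x_i,x_j)$ for $i\ne j$. These tensions take the values 1 and 2, hence they belong to $T_N$. As $n\to\infty$, $\sum_{i,j}\alpha_{ij}u_i(x)u_j(y)\to\rho(x,y)$ a.e. By dominated convergence $2\psi_u(r_k)\to\iint\rho\,p_{r_k^2}$, and the claim holds for large $n$. □

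## 7. Conclusion

We have shown that, on convex domains, the elliptic approximation (1.1) is monotone with respect to its length scale for all surface tensions satisfying the triangle inequality. In dimensions 2 and 3 it therefore approaches the interface energy from below. Two questions are left open. We have proved that convexity is necessary only among simple polygons, and we do not know which smooth nonconvex domains satisfy (1.3). We also do not know whether 7 is the smallest dimension in Proposition 6.3.

## 8. Appendix

**Lemma 8.1.** *Let $m$ be defined by (4.2). For every bounded Borel function $\psi$ on $(0,\infty)$,*

$$\int_0^\infty\!\!\int_0^\infty m(a,b)\,[\psi(a)+\psi(b)-\psi(a+b)]\,da\,db=2\int_0^\infty(3r-2r^3)e^{-r^2}\psi(r)\,dr.$$

*Proof.* By the symmetry of $m$ and Fubini's theorem, the left hand side equals $\int_0^\infty k(r)\psi(r)\,dr$ with

$$k(r)=2\int_0^\infty m(r,b)\,db-\int_0^rm(a,r-a)\,da.$$

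Consider the following function, which is even in $y$:

$$w(r,y)=\frac{32}{\sqrt{3\pi}}\;re^{-r^2}\Big(y^2-\frac{r^2}4\Big)e^{-\frac43y^2}.$$

Direct substitution gives

$$m\big(r,\,y-\tfrac r2\big)=w(r,y)\quad\text{for }y>\tfrac r2,\qquad m\big(\tfrac r2+y,\,\tfrac r2-y\big)=-w(r,y)\quad\text{for }|y|<\tfrac r2.$$

The terms of $k(r)$ therefore combine into a single Gaussian integral:

$$k(r)=\int_{\mathbb R}w(r,y)\,dy=\frac{32}{\sqrt{3\pi}}\;re^{-r^2}\,\frac{\sqrt{3\pi}}2\Big(\frac38-\frac{r^2}4\Big)=2(3r-2r^3)e^{-r^2}.\qquad\square$$
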